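# On the accuracy attainable at bounded cost in augmented Lagrangian subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** Fernández and Solodov proved that, near a solution satisfying second-order sufficiency, two quadratic programs reduce the gradient of the augmented Lagrangian to $o(r)$. Here $r$ is the current Karush–Kuhn–Tucker residual, which also serves as the inverse penalty parameter. We determine how far this accuracy can be improved when, in addition, the data have Lipschitz second derivatives. Four quadratic programs, with sufficiently large parameters and one global nonconvex solve, give accuracy $O(r^4)$. For any tolerance of order $o(r^4)$, no deterministic or randomized algorithm can guarantee a bounded number of evaluations of the data and their first two derivatives per outer iteration. For the tolerance $r^q$ with $q>4$, a total of $O(r^{-3(q-4)/2})$ quadratic programs and evaluations suffices, and no smaller exponent for the number of evaluations is valid in all dimensions. The lower bounds hold along the iterations of the method on a fixed problem, whose constraints are linear and linearly independent but which violates strict complementarity. For any sufficiently small inverse penalty parameter $\sigma\ge r$, the threshold is $(\sigma r)^2$.

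**Keywords** Augmented Lagrangian · Newton methods · Second-order sufficiency · Evaluation complexity · Lower bounds

**Mathematics Subject Classification** 90C30 · 90C55 · 90C60 · 65K05

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ have locally Lipschitz second derivatives. We study the problem

$$
\min f(x)\quad\text{s.t.}\quad g_i(x)=0,\ i=1,\dots,l,\qquad g_i(x)\le 0,\ i=l+1,\dots,m. \tag{1}
$$

Its Lagrangian is $L(x,\mu)=f(x)+\langle\mu,g(x)\rangle$, with primal derivatives $L_x$ and $L_{xx}$. Put $Y=\mathbb R^l\times\mathbb R^{m-l}_+$, and let $\Pi$ be the projection onto $Y$. The Karush–Kuhn–Tucker (KKT) pairs are the zeros of the natural residual

$$
r(x,\mu)=\big\|\big(L_x(x,\mu),\ \mu-\Pi(\mu+g(x))\big)\big\|.
$$

Fix a KKT pair $(\bar x,\bar\mu)$, and write $\mathcal M(\bar x)$ for the set of multipliers at $\bar x$. The critical cone $\mathcal C$ consists of the directions $u$ that satisfy the linearized active constraints and $\langle f'(\bar x),u\rangle=0$. The second-order sufficient condition (SOSC) is

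$$
\langle L_{xx}(\bar x,\bar\mu)u,u\rangle>0\quad\forall u\in\mathcal C\setminus\{0\}. \tag{2}
$$

Under (2) there is $\beta>0$ such that, on a neighborhood of $(\bar x,\bar\mu)$,

$$
\|x-\bar x\|+\operatorname{dist}(\mu,\mathcal M(\bar x))\le\beta\, r(x,\mu); \tag{3}
$$

see [10] and [7, (6)].

The augmented Lagrangian with inverse penalty parameter $\sigma>0$ can be written as

$$
\bar L(y,\mu;\sigma)=\max_{\lambda\in Y}\Big\{L(y,\lambda)-\frac\sigma2\|\lambda-\mu\|^2\Big\}. \tag{4}
$$

An iteration of the inexact augmented Lagrangian method produces a pair satisfying

$$
\|\bar L_x(x^{k+1},\mu^k;\sigma_k)\|\le\varepsilon_k,\qquad \mu^{k+1}=\Pi\big(\mu^k+g(x^{k+1})/\sigma_k\big). \tag{5}
$$

Write $r_k=r(x^k,\mu^k)$. Local convergence of the method under SOSC alone was established in [6]. Fernández and Solodov [7] then bounded the work inside an iteration: for $\sigma_k=r_k$, two quadratic programs (QPs) achieve (5) with $\varepsilon_k=o(r_k)$. Their result needs only continuous second derivatives. Newton acceleration of the method had been used in [2], and a related primal–dual method is analyzed in [8]. Global complexity estimates such as [9,11] concern the total work needed to solve (1) approximately, which is a different question.

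We ask how small $\varepsilon_k$ can be if the work per iteration is to remain bounded. When strict complementarity and linear independence of the active gradients are added to SOSC, the subproblem is locally a regular smooth system in primal–dual variables (see [1]). This suggests that a few more Newton steps should deliver any prescribed power of $r_k$. Under SOSC alone, that turns out to be false. For $\sigma_k=r_k$ we obtain the following picture.

| Tolerance | Sufficient | Worst-case lower bound |
|---|---|---|
| $o(r_k)$ | two QPs [7] | |
| $Cr_k^4$, $C$ large | four QPs | |
| any $\psi(r_k)=o(r_k^4)$ | | unboundedly many evaluations per iteration |
| $r_k^q$, $q>4$ | $O(r_k^{-3(q-4)/2})$ QPs and evaluations | $r_k^{-\theta}$ evaluations up to iteration $k$, for any $\theta<\frac32(q-4)$ |

In the third row the dimension is 29. In the last row it depends on $q$ and $\theta$, but not on $k$. The theorems cover all choices $r_k\le\sigma_k\le\bar\sigma$ with $\bar\sigma$ small, including a constant parameter, and the threshold is then $(\sigma_kr_k)^2$. The upper bounds count a globally solved QP as one operation and require sufficiently large algorithmic constants. The lower bounds allow unlimited computation and memory, randomization, and arbitrary trial points.

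The threshold has a geometric explanation. The subproblem has a minimizer within distance $O(\delta)$ of $\bar x$, where $\delta=\sigma r$. Although SOSC makes $\bar x$ isolated, the quadratic model of the subproblem may be constant on a polytope of diameter comparable to $\delta$. Stationarity on that polytope is decided by third-order terms, whose gradients have size $\delta^2$. These terms can hide a difficult box-constrained problem, and a different one at every scale.

The hidden problems belong to the theory of black-box lower bounds for stationary points; see [19,3,12] for low dimensions and [4] for high dimensions. The recent preprints [20,21,22] treat fixed dimension, the last two on boxes with a second-order oracle, and [22] uses a recursive construction. We claim no novelty for hardness on a box as such. We prove a version with the boundary behavior and small success probability that our argument needs. The contribution is the threshold for augmented Lagrangian subproblems and the sharp exponent beyond it. We know of no earlier result giving either.

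Norms are Euclidean unless indicated otherwise, and $t_+=\max\{t,0\}$. An *evaluation* returns $f$, $g$ and their first and second derivatives at one point.

We close the introduction with the part of [7] that will be used. It is contained in Propositions 3–5 of that paper; see in particular relations (33), (36) and (40) there.

**Theorem 1** [7] *Assume SOSC (2). Let $(x,\mu)\in\mathbb R^n\times Y$ be sufficiently close to $(\bar x,\bar\mu)$, with $r=r(x,\mu)>0$. Then the first QP of [7, Algorithm 1] has a stationary point. Its primal part $y$ and the vector $\nu=\Pi\big(\mu+(g(x)+g'(x)(y-x))/r\big)$ satisfy*

$$
\|y-x\|+\|\nu-\mu\|=O(r),\qquad L_x(x,\nu)+L_{xx}(x,\mu)(y-x)=0.
$$

## 2 Four or more quadratic programs for the subproblem

Fix $(x,\mu)\in\mathbb R^n\times Y$ and $\sigma\ge r=r(x,\mu)>0$, and set $\delta=\sigma r$. The convex function

$$
P(w)=\max_{\lambda\in Y}\Big\{\langle\lambda,w\rangle-\frac\sigma2\|\lambda-\mu\|^2\Big\}
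$$

has gradient $P'(w)=\Pi(\mu+w/\sigma)$. The objective of the subproblem and the updated multiplier are

$$
\varphi(y)=f(y)+P(g(y)),\qquad \lambda(y)=P'(g(y)),
$$

so that $\varphi'(y)=L_x(y,\lambda(y))$.

We use two kinds of steps, with constants $H,K\ge1$. The *correction step* is $\mathsf C(y)=y+d$, where $d$ minimizes

$$
\langle f'(y),d\rangle+P(g(y)+g'(y)d)+\frac H2\|d\|^2. \tag{6}
$$

The *Newton step of radius $\Delta$* is $\mathsf N_\Delta(y)=y+d$, where $d$ is a global minimizer of $Q(d)+K\Delta\|d\|^2$ subject to $\|d\|_\infty\le\Delta$, and

$$
Q(d)=f(y)+\langle f'(y),d\rangle+\tfrac12\langle L_{xx}(y,\lambda(y))d,d\rangle+P(g(y)+g'(y)d). \tag{7}
$$

Up to an additive constant, $P(w)$ is the minimum of $\frac\sigma2\|\nu\|^2$ subject to $w-\sigma(\nu-\mu)\in\{0\}^l\times\mathbb R_-^{m-l}$. Both steps are therefore QPs with the structure of stabilized sequential quadratic programming [5,7]. The first is convex, while the second need not be.

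**Algorithm 1** The data are $(x,\mu)$, $\sigma$, a tolerance $\varepsilon\in(0,\delta]$, and constants $H,K,R\ge1$.

1. Let $y^1$ be the point in Theorem 1. Compute $y^2=\mathsf C(y^1)$ and $y^3=\mathsf N_{R\delta}(y^2)$. Set $y=y^3$ and $\Delta=\min\{\delta,\sqrt\varepsilon\}/R$.
2. Replace $y$ by $\mathsf C(y)$. If $\|\varphi'(y)\|\le\varepsilon$, return $(x^+,\mu^+)=(y,\lambda(y))$.
3. If $\|\varphi'(y)\|\le\Delta$, replace $y$ by $\mathsf N_\Delta(y)$. Go to step 2.

Each QP is followed by one evaluation. The correction plays the role of the second-order correction in [7]: it removes the error in the linearized constraints, which $\varphi'$ magnifies by $1/\sigma$. The radius of order $\sqrt\varepsilon$ and the accompanying count of steps are familiar from unconstrained second-order methods [13,15]. What has to be shown is that the estimates are uniform in $\sigma$ without a constraint qualification, and that $y^3$ is already optimal up to an error of order $\delta^3$.

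## 3 Complexity analysis

Throughout this section SOSC holds, $(x,\mu)$ is close to $(\bar x,\bar\mu)$, and $0<r\le\sigma\le\bar\sigma$. We shrink the neighborhood and $\bar\sigma$ finitely many times, in a way that may depend on $H,K,R$. Constants in $O(\cdot)$ depend only on the problem and on $(\bar x,\bar\mu)$. Constants in $O_*(\cdot)$ may also depend on $H$ and $K$, but not on $R$. Put

$$
A=g'(\bar x),\qquad U=\{y:\|y-\bar x\|\le\sigma^{5/4}\}.
$$

Since $\Pi$ acts componentwise, for any $w,\tilde w$ we have

$$
P'(w)-P'(\tilde w)=W(w-\tilde w) \tag{8}
$$

with a diagonal matrix $W$ whose entries lie in $[0,1/\sigma]$. In particular, $P'(w)=O(1)$ when $w-g(\bar x)=O(\sigma)$.

If $\tau>0$ and $\nu=\Pi(\mu+(g(y)+w)/\tau)$, then $g(y)+w-\tau(\nu-\mu)$ is normal to $Y$ at $\nu$. Nonexpansiveness of $\Pi$ then gives

$$
r(y,\nu)\le\|L_x(y,\nu)\|+\|w\|+\tau\|\nu-\mu\|. \tag{9}
$$

Our first estimate takes the place of a constraint qualification.

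**Proposition 1** *Let $y\in U$ and $J=g'(y)$. Let $\zeta=W(Jd-w)$, where $W$ is diagonal with entries in $[0,1/\sigma]$. Then, for every $H\ge1$,*

$$
\|\zeta\|=O\big(\|J^\top\zeta\|+\|d\|+\|w\|/\sigma\big),\qquad \|d\|=O\big(\|Hd+J^\top\zeta\|+\|w\|\big).
$$

*Proof* By the theorem of Stewart and Todd [16,17], if $X$ has full column rank, then $(X^\top DX)^{-1}X^\top D$ is bounded over all positive diagonal matrices $D$. Apply this to $A$ stacked on the identity. By continuity, there is $\chi$ such that

$$
\|(\tau I+A^\top WA)^{-1}A^\top W\|\le\chi
$$

for all $\tau>0$ and all nonnegative diagonal $W$. Transposing gives $\|WAd\|\le\chi\|\tau d+A^\top WAd\|$, and hence $\|WAd\|\le\chi\|A^\top WAd\|$.

Set $\tilde w=w-(J-A)d$, so that $WAd=\zeta+W\tilde w$. Since $J-A=O(\sigma^{5/4})$,

$$
\|W\tilde w\|=O(\|d\|+\|w\|/\sigma),\qquad \|(J-A)^\top\zeta\|=O\big(\sigma^{1/4}(\|d\|+\|w\|)\big).
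$$

The first assertion follows. For the second, write

$$
d=(HI+A^\top WA)^{-1}\big(Hd+A^\top\zeta+A^\top W\tilde w\big).
$$

Thus $\|d\|\le\|Hd+J^\top\zeta\|+\chi\|w\|+O\big(\sigma^{1/4}(\|d\|+\|w\|)\big)$. For small $\bar\sigma$, the term in $\|d\|$ on the right can be absorbed. □

Next we locate the relevant sublevel set. Let $y^*$ minimize $\varphi$ over the ball $\|y-\bar x\|\le2\sigma$, and define

$$
S=\{y:\|y-\bar x\|\le2\sigma,\ \varphi(y)\le f(\bar x)+\sigma r^2\}.
$$

The proof below starts from a variant of the uniform quadratic growth property of [6].

**Proposition 2** *Every $y\in S$ satisfies $\|y-\bar x\|=O(\sqrt\sigma\,r)$, and so $S\subset U$. If $y\in S$ and $\|\varphi'(y)\|\le\delta$, then*

$$
\|\lambda(y)-\mu\|=O(r),\qquad r(y,\lambda(y))+\|y-\bar x\|=O(\delta). \tag{10}
$$

*Moreover, $\varphi(y^*)\le f(\bar x)$, $\varphi'(y^*)=0$ and $\|y^*-\bar x\|=O(\delta)$.*

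*Proof* Define $\pi(u)\in\mathbb R^m$ as follows. Put $\pi_i(u)=(Au)_i$ if $i\le l$ or $\bar\mu_i>0$, put $\pi_i(u)=((Au)_i)_+$ for the other active constraints, and put $\pi_i(u)=0$ for the inactive ones. Then $\langle\pi(u),Au\rangle=\|\pi(u)\|^2$, and $\pi(u)=0$ implies $u\in\mathcal C$. By (2), homogeneity and compactness of the unit sphere, there are $c,c_1>0$ such that

$$
\tfrac12\langle L_{xx}(\bar x,\bar\mu)u,u\rangle+c_1\|\pi(u)\|^2\ge2c\|u\|^2\quad\forall u.
$$

Let $\hat\mu$ be the projection of $\mu$ onto $\mathcal M(\bar x)$, and let $u=y-\bar x$ with $\|u\|\le2\sigma$. The vector $\hat\mu+c_1\pi(u)$ belongs to $Y$. Inserting it into (4), expanding at $\bar x$ and using (3), we get

$$
\begin{aligned}
\varphi(y)&\ge L(y,\hat\mu)+c_1\langle\pi(u),g(y)\rangle-\sigma c_1^2\|\pi(u)\|^2-\sigma\|\hat\mu-\mu\|^2\\
&\ge f(\bar x)+c\|u\|^2-\beta^2\sigma r^2.
\end{aligned}
$$

This proves the first assertion.

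Now let $y\in S$ and $\|\varphi'(y)\|\le\delta$. Since $\hat\mu=\Pi(\hat\mu+g(\bar x)/\sigma)$, we have $\|\lambda(\bar x)-\hat\mu\|\le\beta r$. By (8),

$$
\zeta:=\lambda(y)-\lambda(\bar x)=W(Au-w),\qquad \|w\|=O(\|u\|^2)=O(\sigma r^2).
$$

Also $A^\top\zeta=L_x(\bar x,\lambda(y))-L_x(\bar x,\lambda(\bar x))=O(r)$. Proposition 1, applied at $\bar x$, gives $\zeta=O(r)$. This proves the first relation in (10), and the second follows from (9) and (3).

Finally, $\varphi(y^*)\le\varphi(\bar x)\le f(\bar x)$. Hence $y^*\in S$, so $y^*$ is interior to the ball and stationary, and (10) applies to it. □

Say that $y$ has *defect at most $e$* if there is $w$ with

$$
\|w\|\le e,\qquad \|L_x(y,P'(g(y)+w))\|\le e.
$$

The choice $w=g(y^*)-g(y)$ shows that every $y\in U$ has defect $O(\|y-y^*\|)$. The correction step converts a small defect into a small gradient.

**Proposition 3** *Let $H$ be large enough. If $y\in U$ has defect at most $e$ and $\mathsf C(y)=y+d$, then $\|d\|\le\sigma$ and*

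$$
\|d\|=O(e),\qquad \varphi(y+d)\le\varphi(y)-\|d\|^2,\qquad \|\varphi'(y+d)\|=O_*(\|d\|).
$$

*Proof* Put $J=g'(y)$ and $\nu=P'(g(y)+Jd)$, so that $Hd+L_x(y,\nu)=0$. With $w$ from the definition of the defect, the vector $\zeta=\nu-P'(g(y)+w)$ has the form $W(Jd-w)$ and satisfies $\|Hd+J^\top\zeta\|\le e$. Proposition 1 gives $\|d\|=O(e)$. As $y$ also has defect $O(\sigma^{5/4})$, we obtain $\|d\|\le\sigma$.

Strong convexity of (6) yields

$$
f(y)+\langle f'(y),d\rangle+P(g(y)+Jd)\le\varphi(y)-H\|d\|^2.
$$

The left side equals $\varphi(y+d)+O(\|d\|^2)$, because $P'$ is bounded at the arguments involved. This proves the decrease for large $H$. Lastly, $\lambda(y+d)-\nu=O(\|d\|^2/\sigma)=O(\|d\|)$, and therefore $\varphi'(y+d)=-Hd+O(\|d\|)$. □

**Proposition 4** *Let $K$ be large enough. Suppose that $y\in U$, $0<\Delta\le\sigma^{5/4}$, $\|\varphi'(y)\|\le\Delta$ and $\mathsf N_\Delta(y)=y+d$.*

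*(a) We have $\varphi(y+d)\le\varphi(y)+O(\Delta^3)$. If $\|d\|_\infty=\Delta$, then $\varphi(y+d)\le\varphi(y)-\Delta^3$.*

*(b) If $\|d\|_\infty<\Delta$, then $y+d$ has defect $O_*(\Delta^2)$.*

*(c) If $\|y-y^*\|\le\Delta/2$, then $\|d\|_\infty<\Delta$ and $\varphi(y+d)\le\varphi(y^*)+O_*(\Delta^3)$.*

*Proof* Put $J=g'(y)$, $B=L_{xx}(y,\lambda(y))$ and $\nu(p)=P'(g(y)+Jp)$. Then

$$
Q'(p)=L_x(y,\nu(p))+Bp=\varphi'(y)+Bp+J^\top(\nu(p)-\lambda(y)). \tag{11}
$$

Consider any $p$ with $\|p\|_\infty\le\Delta$ and $Q'(p)=O(\Delta)$. By (8), (11) and Proposition 1, we have $\nu(p)-\lambda(y)=O(\Delta)$. The vector

$$
w=g(y+p)-g(y)-Jp=\tfrac12g''(y)[p,p]+O(\Delta^3)
$$

satisfies $P(g(y+p))=P(g(y)+Jp)+\langle\nu(p),w\rangle+O(\Delta^4/\sigma)$. Since $\Delta\le\sigma$, Taylor expansion gives

$$
\varphi(y+p)=Q(p)+O(\Delta^3),\qquad L_x(y+p,\nu(p))=Q'(p)+O(\Delta^2). \tag{12}
$$

We check that (12) applies to $p=d$. There is a normal vector $\eta$ to the box at $d$ with $Q'(d)+2K\Delta d+\eta=0$. By (11) and monotonicity of $P'$,

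$$
\Delta\|\eta\|_1=\langle\eta,d\rangle\le-\langle Q'(d),d\rangle\le-\langle\varphi'(y)+Bd,d\rangle=O(\Delta^2).
$$

We may assume $K\Delta\le1$. Thus $Q'(d)=O(\Delta)$, with a constant independent of $K$.

Now (a) follows from (12) and $Q(d)+K\Delta\|d\|^2\le Q(0)=\varphi(y)$. In case (b), $Q'(d)=-2K\Delta d$ and $\nu(d)=P'(g(y+d)-w)$ with $w=O(\Delta^2)$, so (12) bounds the defect.

For (c), let $p=y^*-y$. Then $\nu(p)-\lambda(y^*)=O(\Delta^2/\sigma)$, so $Q'(p)=\varphi'(y^*)+O(\Delta)=O(\Delta)$. Hence (12) applies to $p$ as well. Global optimality of $d$ gives

$$
\varphi(y+d)\le\varphi(y^*)+O(\Delta^3)+K\Delta\big(\Delta^2/4-\|d\|^2\big).
$$

This proves the bound on the value. If $\|d\|_\infty=\Delta$ and $K$ is large, it also gives $\varphi(y+d)<\varphi(y^*)$. That is impossible, since $\|y+d-\bar x\|\le2\sigma$. □

These estimates combine into the upper bound.

**Theorem 2** *Let $f''$ and $g''$ be Lipschitz near $\bar x$, and let SOSC (2) hold. Fix $H$ and $K$ large enough, and then $R$ large enough. There exist $C,\bar\sigma>0$ and a neighborhood of $(\bar x,\bar\mu)$ such that the following holds for every $(x,\mu)$ in that neighborhood with $\mu\in Y$, whenever $0<r\le\sigma\le\bar\sigma$ and $0<\varepsilon\le\delta=\sigma r$.*

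*(a) The fourth QP of Algorithm 1 yields a point $y$ with $\|\bar L_x(y,\mu;\sigma)\|\le C\delta^2$.*

*(b) The algorithm stops after at most $C\big(1+(\delta^2/\varepsilon)^{3/2}\big)$ QPs and evaluations.*

*(c) Its output satisfies $\|(x^+,\mu^+)-(x,\mu)\|\le Cr$ and $r(x^+,\mu^+)\le C\sigma r\le r/2$.*

*Proof* Theorem 1 and (9), with $\tau=r$, give $r(y^1,\nu)=O(r^2)$. By (3) and Proposition 2, $\|y^1-y^*\|=O(\delta)$ and $y^1\in U$. Proposition 3 then gives

$$
\|y^2-y^*\|+\|\varphi'(y^2)\|=O_*(\delta).
$$

For large $R$, parts (b) and (c) of Proposition 4 apply at $y^2$ with radius $R\delta$. Consequently $y^3$ has defect $O_*(R^2\delta^2)$, and

$$
\varphi(y^3)-\varphi(y^*)=O_*(R^3\delta^3). \tag{13}
$$

In particular $y^3\in S\subset U$, and Proposition 3 proves (a).

Consider a pass through steps 2 and 3 that starts at a point of $S$ with value at most $\varphi(y^3)$ and does not stop. There are three possibilities.

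- No Newton step is taken. Then the corrected point has gradient norm above $\Delta$. By Proposition 3, the value has decreased by at least a fixed multiple of $\Delta^2$, and hence by at least $\Delta^3$.
- The Newton step reaches the boundary of its box. Then the value decreases by at least $\Delta^3$, by Proposition 4(a).
- The Newton step is interior. Then the new point has value at most $\varphi(y^3)+O(\Delta^3)$, so it lies in $S$, and its defect is $O_*(\Delta^2)$. The next correction gives gradient norm $O_*(\varepsilon/R^2)$. For large $R$ this is at most $\varepsilon$, and the algorithm stops.

Each step starts in $U$ and has length at most $\sigma$, so by induction all these points lie in $S$. The first two possibilities can occur at most $(\varphi(y^3)-\varphi(y^*))/\Delta^3$ times. With (13), this proves (b). Assertion (c) follows from (10) and (3), after reducing $\bar\sigma$. □

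By (c), if the outer iterations start close enough to $(\bar x,\bar\mu)$, their steps are summable and they stay in the neighborhood. Theorem 2 therefore applies at every iteration.

## 4 Lower bounds

We first construct functions on a cube whose stationary points are hard to find. We then place one of them at every scale of a single problem of the form (1). The last step of the next proof is the usual argument that information is revealed one link at a time; compare [14,4].

**Proposition 5** *Let $s\ge1$ be an integer and $D=s(4s+3)$. There are $c_s,C_s>0$ such that, for every integer $M\ge2$, there is a random function $h:\mathbb R^D\to\mathbb R$, with finitely many possible realizations, having the following properties.*

*(a) The support of $h$ lies in $[-9,9]^D$. The function, its first two derivatives and the Lipschitz constant of $h''$ are bounded by $C_s$.*

*(b) If $u\in[-8,8]^D$ and $|u_i|\ge1$, then $u_i\,\partial_ih(u)\ge0$.*

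*(c) Consider any algorithm that queries $h,h',h''$. With probability at least $1-4/M$, none of its first $M^s$ queries satisfies*

$$
u\in[-8,8]^D,\qquad \|h'(u)\|\le c_sM^{-5-2s/3}. \tag{14}
$$

*Proof* In this proof $d=2s+1$, and $c,C$ denote positive constants depending only on $s$. A *key* is a point of $\{1,\dots,M\}^d$. We build a function that can be increased by advancing a clock through $M$ gates. Each gate needs a key, and that key is revealed by solving a smaller copy of the same problem.

**Construction.** Let $\Theta$ be the smooth nondecreasing function equal to $0$ on $(-\infty,0]$, to $1$ on $[1,\infty)$, and to $(1+e^{1/t-1/(1-t)})^{-1}$ on $(0,1)$. It satisfies $\Theta'\ge8\Theta(1-\Theta)$. For $p\in\mathbb R^d$ put $b(p)=\Theta(4-12\|p\|)$. Then $b=1$ for $\|p\|\le1/4$, $b=0$ for $\|p\|\ge1/3$, and

$$
b(p)\le\tfrac12\quad\Longrightarrow\quad\|b'(p)\|\ge b(p). \tag{15}
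$$

Put $\alpha(t)=8\int_0^t\Theta(20-t'/M)\,dt'$. This function equals $8t$ for $t\le19M$ and is constant for $t\ge20M$.

For $j=0,\dots,s$ we define lists of keys $\mathbf a$ of level $j$, functions $\Phi_{\mathbf a}$ on $\mathbb R^{j(2d+1)}$, and boxes $B_j$. At level zero the list is empty, the space and the box are a point, and $\Phi=2$. A list of level $j\ge1$ is a concatenation

$$
\mathbf a=(\mathbf a_1,a_1,\dots,\mathbf a_M,a_M),
$$

where each $\mathbf a_i$ has level $j-1$ and each $a_i$ is a key. Its length is $T_j=M+\dots+M^j\le2M^j$. The variable and the box are

$$
z=(t,p_0,p_1,z'),\qquad B_j=[-20M,20M]^{2d+1}\times M^{-1/3}B_{j-1},
$$

with $t\in\mathbb R$ and $p_0,p_1\in\mathbb R^d$. Write $p_i$ for $p_{i\bmod2}$. For $i=1,\dots,M$ set

$$
\begin{gathered}
b_i=b(p_i-a_i),\qquad \Psi_i=\Phi_{\mathbf a_i}(M^{1/3}z'),\\
G_i=c_0\big(C_0+1+\Psi_i+\Theta(\Psi_i)\,e^{-\|p_i-a_i\|^2/M^2}\big).
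\end{gathered}
$$

Also set $b_0=1$ and $G_0=c_0$. Here $C_0$ is a bound, independent of $M$, for the absolute values of the functions of level $j-1$. The constant $c_0>0$ is chosen below.

Divide $[0,2M]$ into unit intervals, and label them in order by the pairs

$$
(i,i')=(0,1),(1,0),(1,2),(2,1),\dots,(M-1,M),(M,M-1).
$$

On such an interval let $\hat t\in[0,1]$ be the local time. Put $\omega=\Theta(5\hat t-2)$ if $i'>i$, and $\omega=\Theta(3-5\hat t)$ if $i'<i$. Put $\tilde\omega=\Theta(5\hat t-1)\Theta(4-5\hat t)$. Thus $\omega$ varies only on the middle fifth of the interval, where $\tilde\omega=1$. Define

$$
\Lambda=b_i(1-\omega+\omega b_{i'}),\qquad F=\alpha(t)\Lambda+\tilde\omega\,b_iG_{i'}-t. \tag{16}
$$

For $t\le0$ take $\Lambda=1$, and for $t\ge2M$ take $\Lambda=b_M$. On both half-lines omit the term containing $\tilde\omega$. Adjacent formulas agree near their common endpoint, so $F$ is smooth. Choose $c_0$, independently of $M$, so that $c_0\le G_{i'}\le1$ and $|\tilde\omega'|G_{i'}\le1/4$.

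Finally, let $\tau:\mathbb R\to[-60M,60M]$ be smooth and nondecreasing, equal to the identity on $[-40M,40M]$, with its first three derivatives bounded independently of $M$. Set

$$
\Phi_{\mathbf a}(z)=M^{-1}F(\tau(t),p_0,p_1,z')-15.
$$

We verify five properties of $\Phi=\Phi_{\mathbf a}$ by induction on $j$.

**(i) The function $\Phi$ and its first three derivatives are bounded by $C$.** Derivatives of $G_i$ of order $k\le3$ are bounded by $CM^{k/3}$. Hence $F$ and its first three derivatives are bounded by $CM$ for $|t|\le60M$, which gives the claim.

**(ii) If $|z_\iota|$ is at least the corresponding half-width of $B_j$, then $z_\iota\partial_\iota\Phi\le0$.** For the clock, $\partial_tF=7$ when $t\le0$, and $\partial_tF=-1$ when $t\ge20M$. The variables $p_0,p_1$ enter through functions that are radially nonincreasing about keys in $[1,M]^d$, and $F$ is nondecreasing in each of these functions. The variable $z'$ enters only through $\Psi_{i'}$, in which $F$ is also nondecreasing.

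**(iii) If $z\in2B_j$ and $\Phi(z)\le1$, then $\|\Phi'(z)\|\ge cM^{-3-2j/3}$.** This is vacuous for $j=0$. For $j\ge1$ we have $\tau(t)=t$ on $2B_j$, so we must show that $\|F'\|\ge cM^{-2-2j/3}$. In (16), $p_i$ and $p_{i'}$ are different variables. All contributions to the gradient in either of them point toward its key, so they cannot cancel.

Suppose first that $t$ is not in the closed middle fifth of one of the $2M$ intervals. Then $\Lambda$ is a product of at most two of the functions $b_0,\dots,b_M$, and

$$
|\partial_tF-(\alpha'(t)\Lambda-1)|\le1/4.
$$

- If $t\ge20M$ or $\Lambda\le1/16$, then $\partial_tF\le-1/4$.
- If $\Lambda\ge1/4$ and $t\le19M$, then $\partial_tF\ge3/4$.
- If $\Lambda\ge1/4$ and $19M\le t\le20M$, then $F\ge18M$, contrary to $\Phi\le1$.
- If $1/16<\Lambda<1/4$, then $t>2/5$, so $\alpha(t)\ge1$. One factor of $\Lambda$ is at most $1/2$. By (15), the gradient in its variable has norm at least $\alpha(t)\Lambda\ge1/16$.

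Suppose next that $t$ is in a middle fifth. Then $F=b_iV-t$, where $V$ does not depend on $p_i$, $V\ge c_0$ and $|\partial_tV|\le CM$.

- If $b_i\le1/(2CM)$, then $\partial_tF\le-1/2$.
- If $1/(2CM)<b_i\le1/2$, then (15) gives $\|\partial_{p_i}F\|\ge c/M$.
- If $b_i>1/2$ and $b_{i'}=1$, then $\partial_tF=8b_i-1\ge3$.
- If $b_i>1/2$ and $b_{i'}<1$, then $i'\ge1$ and $1/4<\|p_{i'}-a_{i'}\|\le CM$. When $\Psi_{i'}\ge1$, the exponential term gives $\|\partial_{p_{i'}}F\|\ge cM^{-2}$. When $\Psi_{i'}<1$, the induction hypothesis gives
$$\|\partial_{z'}F\|\ge cM^{1/3}M^{-3-2(j-1)/3}=cM^{-2-2j/3}.$$

This proves (iii).

Say that $z$ *hits* the entry $a_i$ if $\|p_i-a_i\|\le1/3$. Say that it hits an entry of $\mathbf a_i$ if $M^{1/3}z'$ does. For a given point and a given position in the list, at most one of the $M^d$ possible keys is hit.

**(iv) If $j\ge1$ and $z$ does not hit the last entry, then $\Phi(z)\le0$.** Indeed, $F\le14M+1$ for $t\le2M$. For $t\ge2M$ and $b_M=0$ we have $F=-t$.

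**(v) Suppose that two lists agree in positions $1,\dots,k$, and that $z$ hits no entry in a position $\ge k$ of either list. Then their functions agree near $z$.** The hypothesis is open in $z$, so it suffices to compare values at $z$. Let position $k$ belong to the block $(\mathbf a_{i_0},a_{i_0})$. The values $b_i$ agree for $i<i_0$ and vanish for $i\ge i_0$. In (16), the only term that could differ is therefore $b_{i_0-1}G_{i_0}$.

If $k$ is the position of $a_{i_0}$, the two functions $G_{i_0}$ coincide. Otherwise, the values $\Psi_{i_0}$ agree by induction and are nonpositive by (iv). Then $\Theta(\Psi_{i_0})=0$, and the values $G_{i_0}$ again agree.

**Definition of $h$.** Take a list of level $s$ with independent uniformly distributed entries. Let $\ell_\iota\in[M^{-s/3},20M]$ be the half-widths of $B_s$, and put

$$
\tilde h(z)=-\Phi_{\mathbf a}(z)+\sum_\iota(|z_\iota|-\ell_\iota)_+^3.
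$$

By (ii), the partial derivatives of the two parts never have opposite signs. Outside $2B_s$, the second part has gradient norm at least $3M^{-2s/3}$. Together with (iii) and (iv), this gives $\|\tilde h'(z)\|\ge cM^{-3-2s/3}$ unless $z$ hits the last entry.

Let $h(u)$ be $(20M)^{-3}\tilde h(20Mu)$ multiplied by a fixed smooth cutoff that equals one near $[-8,8]^D$ and is supported in $[-9,9]^D$. Properties (a) and (b) follow from (i) and (ii). For small $c_s$, (14) implies that $20Mu$ hits the last entry.

**Proof of (c).** Condition on the randomness of the algorithm, and let $z^1,z^2,\dots$ be its queries multiplied by $20M$. Let $\mathcal G_k$ be the event that, for every $i\le k$, the point $z^i$ hits no entry in a position $\ge i$.

By (v), two lists in $\mathcal G_{k-1}$ with the same first $k-1$ entries produce the same queries $z^1,\dots,z^k$. On $\mathcal G_{k-1}$, the point $z^k$ is thus a function of those entries. The remaining entries are independent of them, so

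$$
\Pr(\mathcal G_{k-1}\setminus\mathcal G_k)\le T_sM^{-d}.
$$

Hence $\mathcal G_{T_s}$ fails with probability at most $T_s^2M^{-d}\le4/M$. On $\mathcal G_{T_s}$, none of the first $T_s\ge M^s$ queries hits the last entry. □

We now define the optimization problem. Its variable is $x=(\xi,u,v)\in\mathbb R\times\mathbb R^{2D}\times\mathbb R^{2D}$, so $n=4D+1$. Split $u$ into two blocks of length $D$, and let $u^{[j]}$ be the first block for even $j$ and the second for odd $j$. Put $\rho_j=2^{-j}$. Fix a smooth function $\chi_0$ that equals one on $[2,4]$ and has support in $(3/2,6)$. Given functions $h_j$ from Proposition 5, with arbitrary parameters $M_j$, set

$$
E(\xi,u)=\sum_{j\ge j_*}\rho_j^3\,\chi_0(\xi/\rho_j)\,h_j(u^{[j]}/\rho_j).
$$

The problem is

$$
\begin{aligned}
\min\quad&\tfrac12\xi^2+\tfrac12\sum_{i=1}^{2D}(v_i-\xi)^2+E(\xi,u)\\
\text{s.t.}\quad&\xi=0,\qquad u_i-v_i\le0,\quad -u_i-v_i\le0,\quad i=1,\dots,2D.
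\end{aligned} \tag{17}
$$

The series converges in $C^2$. Terms of the same parity have disjoint supports in $\xi$. Hence $E''$ is globally Lipschitz, with a constant depending only on $s$. Also $E'(0)=0$, $E''(0)=0$, and $\|E'(\xi,u)\|\le C\xi^2$ with $C$ depending only on $s$. Since $E$ vanishes for $\xi\notin(0,6\rho_{j_*})$, we can fix $j_*\ge1$, depending only on $s$, so that everywhere

$$
\|E'(\xi,u)\|\le\gamma|\xi|,\qquad \gamma=\frac1{100n}. \tag{18}
$$

The unique solution of (17) is $\bar x=0$, with multiplier $\bar\mu=0$. The constraint gradients are linearly independent. The critical cone is the feasible set, on which the Hessian form equals $\|v\|^2$. As $|u_i|\le v_i$ there, SOSC holds. For fixed $\xi>0$, however, the quadratic part of the objective is minimized, subject to the inequalities, on the whole cube $v_i=\xi$, $|u_i|\le\xi$.

Write $\mu_0$ for the multiplier of the equality constraint and $\mu_i^\pm$ for that of $\pm u_i-v_i\le0$. We consider pairs $(x,\mu)$ with

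$$
a:=-\mu_0>0,\qquad a/2\le r(x,\mu)\le2a,\qquad 0\le\mu_i^\pm\le a/10. \tag{19}
$$

The next result shows that the method cannot leave this set, whichever approximate stationary points it selects.

**Proposition 6** *There is $\bar\sigma>0$, depending only on $s$, with the following property. Suppose that (19) holds, $r\le\sigma\le\bar\sigma$ and $\delta=\sigma r$. Let $x^+=(\xi,u,v)$ be any point of $\mathbb R^n$ with*

$$
\|\bar L_x(x^+,\mu;\sigma)\|\le\varepsilon\le\delta^2,
$$

*and let $\lambda=\Pi(\mu+g(x^+)/\sigma)$. Then $(x^+,\lambda)$ satisfies (19), and $r(x^+,\lambda)\le3\delta$. Moreover, there is $j\ge j_*$ such that*

$$
\begin{gathered}
2\rho_j\le\xi<4\rho_j,\qquad \delta/9\le\rho_j\le\delta,\\
u^{[j]}/\rho_j\in[-8,8]^D,\qquad \|h_j'(u^{[j]}/\rho_j)\|\le81\varepsilon/\delta^2.
\end{gathered}
$$

*Proof* We have $\lambda_0=-a+\xi/\sigma$ and $\lambda_i^\pm=(\mu_i^\pm+(\pm u_i-v_i)/\sigma)_+$. The components of the gradient of $\bar L$ are

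$$
e_0=\xi-\sum_i(v_i-\xi)+\partial_\xi E+\lambda_0, \tag{20}
$$

$$
e_i=\partial_{u_i}E+\lambda_i^+-\lambda_i^-,\qquad e_i'=v_i-\xi-\lambda_i^+-\lambda_i^-. \tag{21}
$$

For small $\bar\sigma$ we have $\varepsilon\le\gamma\sigma a/2$. By (21), $v_i-\xi\ge-\varepsilon$. Then (20) and (18) give

$$
(1+1/\sigma)\xi+\gamma|\xi|\ge a-n\varepsilon.
$$

It follows that $\xi\ge0.9\,\sigma a$ for small $\bar\sigma$. Consequently $\varepsilon\le\gamma\xi$, $v_i\ge(1-\gamma)\xi$ and $\sigma\mu_i^\pm\le\xi/9$. Therefore

$$
\lambda_i^\pm>0\quad\Longrightarrow\quad\pm u_i>v_i-\sigma\mu_i^\pm\ge\xi/2. \tag{22}
$$

In particular, at most one of $\lambda_i^+$ and $\lambda_i^-$ is positive. From (21) and (20) we obtain, in turn,

$$
\lambda_i^++\lambda_i^-\le2\gamma\xi,\qquad |v_i-\xi|\le3\gamma\xi,\qquad |\lambda_0+\xi|\le\xi/50. \tag{23}
$$

Thus $\lambda_0<0$, and $\xi=\sigma(a+\lambda_0)\le\sigma a$. By (19), $0.45\,\delta\le\xi\le2\delta$.

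The formula for $\lambda_i^\pm$ gives $\pm u_i-v_i\le\sigma\lambda_i^\pm$. Hence $\|u\|_\infty\le2\xi$. It also shows that the residual component $\min\{\lambda_i^\pm,\,v_i\mp u_i\}$ has absolute value at most $\lambda_i^\pm$. So

$$
\xi\le r(x^+,\lambda)\le\xi+\varepsilon+4D\gamma\xi\le1.01\,\xi.
$$

Together with (23), this proves (19) for the new pair, and the bound on its residual.

Choose $j$ with $2\rho_j\le\xi<4\rho_j$. Then $\delta/9\le\rho_j\le\delta$, so $j\ge j_*$ for small $\bar\sigma$. Also $\hat u=u^{[j]}/\rho_j\in[-8,8]^D$. The gradient of $E$ in the block $u^{[j]}$ equals $\rho_j^2h_j'(\hat u)$. If $i$ belongs to this block and $\lambda_i^\pm>0$, then (22) and Proposition 5(b) give $\pm\partial_{u_i}E\ge0$. There is thus no cancellation in $e_i$, and $|\partial_{u_i}E|\le|e_i|$ throughout the block. We conclude that $\|h_j'(\hat u)\|\le\varepsilon/\rho_j^2\le81\varepsilon/\delta^2$. □

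By an *implementation* of (5) we mean any measurable procedure, possibly randomized, that learns about the problem through evaluations at points of its choice. It may know the family (17) and the distribution from which the problem is drawn. At iteration $k$ it chooses $\sigma_k\in[r_k,\bar\sigma]$ and designates an evaluated point as $x^{k+1}$. This point must satisfy (5) with

$$
\varepsilon_k=\psi(\delta_k),\qquad \delta_k=\sigma_kr_k,
$$

for a prescribed positive function $\psi$. Let $N_k$ be the total number of evaluations made by the time $x^{k+1}$ is designated. Put $N_k=\infty$ if the procedure does not complete this iteration.

Call a starting pair *admissible* if it satisfies (19) and $r_0\le\bar\sigma$ for all choices of the $h_j$. For small $a>0$, the pair with $x=0$, $\mu_0=-a$ and $\mu_i^\pm=0$ is admissible. By (18), so are all nearby pairs in $\mathbb R^n\times Y$. Thus every neighborhood of the solution contains an open set of admissible pairs.

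We can now state the main result.

**Theorem 3** *In each of the following cases there are $\bar\sigma>0$ and a probability distribution on problems (17) of one fixed dimension, such that the stated conclusion holds almost surely, for any given implementation and admissible starting pair.*

*(a) Let $\psi(\delta)=o(\delta^2)$. Then one can take $n=29$, and*

$$
\limsup_{k\to\infty}N_k/k=\infty.
$$

*(b) Let $\psi(\delta)=\delta^{2+\kappa}$ with $\kappa>0$, and let $0<\theta<3\kappa/2$. Then, with $n$ depending only on $\theta/\kappa$,*

$$
N_k\ge\delta_k^{-\theta}\quad\text{for all sufficiently large }k.
$$

*All these problems have linearly independent linear constraints and globally Lipschitz second derivatives, and satisfy SOSC at their unique solution.*

*Proof* Fix $s$, to be specified below. Take $\bar\sigma\le1/30$ so small that Proposition 6 applies and $\psi(\delta)\le\delta^2$ for $\delta\le\bar\sigma^2$. Define

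$$
\eta_j=81\sup_{0<\delta\le9\rho_j}\frac{\psi(\delta)}{\delta^2},\qquad M_j=\max\Big\{2,\ \big\lfloor(c_s/\eta_j)^{3/(2s+15)}\big\rfloor\Big\}.
$$

The sequence $M_j$ is nondecreasing and tends to infinity. For large $j$ we have $\eta_j\le c_sM_j^{-5-2s/3}$. Draw the functions $h_j$ independently, with parameters $M_j$.

Say that an evaluation at $(\xi,u,v)$ *touches* scale $j$ if $3\rho_j/2<\xi<6\rho_j$. Say that it *solves* scale $j$ if, in addition, $u^{[j]}/\rho_j$ satisfies (14) for $h_j$ and $M_j$. Each evaluation touches at most two scales.

There is nothing to prove for runs in which some $N_k$ is infinite. In any other run, Proposition 6 applies at every iteration and gives $0<\delta_{k+1}\le\delta_k/10$. The indices $j(k)$ supplied by that proposition are therefore strictly increasing. For all large $k$, the evaluation at $x^{k+1}$ solves scale $j(k)$.

Let $\mathcal F_j$ be generated by the randomness of the implementation and all $h_i$ with $i\ne j$. Given $\mathcal F_j$, an evaluation that does not touch scale $j$ can be answered without $h_j$. One that does can be answered by a single query to $h_j$. Let $\mathcal E_j$ be the event that scale $j$ is solved by one of the first $M_j^s$ evaluations that touch it. Proposition 5(c) yields

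$$
\Pr(\mathcal E_j\mid\mathcal F_j)\le4/M_j. \tag{24}
$$

For (b), choose $s$ with $3\kappa s/(2s+15)>\theta$. Here $M_j$ is comparable to $\rho_j^{-3\kappa/(2s+15)}$, so $\sum_j1/M_j<\infty$. By the Borel–Cantelli lemma, almost surely only finitely many $\mathcal E_j$ occur. Since $\rho_{j(k)}\le\delta_k$, there is $c>0$ such that, for large $k$,

$$
N_k>M_{j(k)}^s\ge c\,\delta_k^{-3\kappa s/(2s+15)}\ge\delta_k^{-\theta}.
$$

For (a), take $s=1$, so that $D=7$ and $n=29$. Let $X_N$ be the number of scales solved by the first $N$ evaluations. Let $\mathcal T_{j,N}$ be the event that one of these evaluations touches scale $j$. Until that scale is first touched, the run does not depend on $h_j$. Hence $\mathcal T_{j,N}\in\mathcal F_j$.

Fix $i\ge j_*$. At most $2N/M_i$ scales $j\ge i$ are touched more than $M_j$ times by the first $N$ evaluations. For any other solved scale $j\ge i$, the event $\mathcal T_{j,N}\cap\mathcal E_j$ occurs. Using (24) and $\sum_j\Pr(\mathcal T_{j,N})\le2N$, we get

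$$
\mathbb EX_N\le i+\frac{2N}{M_i}+\sum_{j\ge i}\frac4{M_j}\Pr(\mathcal T_{j,N})\le i+\frac{10N}{M_i}.
$$

As $i$ is arbitrary, $\mathbb EX_N/N\to0$. Fatou's lemma gives $\liminf_NX_N/N=0$ almost surely. On the other hand, a run with $N_k\le Ck$ for all large $k$ has $\liminf_NX_N/N\ge1/C$, because its iterates eventually solve distinct scales. Such runs therefore have probability zero. □

By Fubini's theorem, for each implementation and admissible starting pair there is a single problem on which the conclusion holds almost surely. One problem even serves for any countable collection of implementations. In particular, the bound is not avoided by tuning integer values of $H,K,R$ to the problem.

We finish by specializing to the penalty rule of [7].

**Corollary 1** *Consider method (5) with $\sigma_k=r_k$, started sufficiently close to a KKT pair satisfying SOSC, on problems with locally Lipschitz second derivatives.*

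*(a) Four QPs per iteration attain accuracy $O(r_k^4)$. For no prescribed tolerance function of order $o(r^4)$ can a bounded number of evaluations per iteration be guaranteed on this class.*

*(b) For $\varepsilon_k=r_k^q$ with $q>4$, iteration $k$ can be performed with $O(r_k^{-3(q-4)/2})$ QPs and evaluations. No implementation has an evaluation bound with a smaller exponent on the whole class, even if the constant may depend on the problem.*

*Proof* Apply Theorems 2 and 3 with $\delta_k=r_k^2$ and, in (b), $\kappa=(q-4)/2$. On the problems (17) we have $\delta_{k+1}\le\delta_k/10$. A bound of $O(\delta_k^{-\theta'})$ evaluations per iteration, with $0<\theta'<3\kappa/2$, would therefore give $N_k=O(\delta_k^{-\theta'})$. This contradicts Theorem 3(b) for $\theta\in(\theta',3\kappa/2)$. □

## 5 Concluding remarks

Under SOSC and Lipschitz continuity of second derivatives, the bounded-cost property found in [7] extends to the tolerance $(\sigma r)^2$ and no further. The obstruction occurs with linear, linearly independent constraints, and on a problem whose solution is known in advance. It is thus a cost of the subproblems themselves. Theorem 2(c) shows that the tolerance $\sigma r$ already gives $r_{k+1}=O(\sigma_kr_k)$. On (17), the proof of Proposition 6 shows that $r_{k+1}$ remains of this order however far the tolerance is pushed below the threshold.

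Several questions remain. We have not shown that four is the smallest number of QPs that reaches the threshold. The exponent in Corollary 1(b) is sharp over all dimensions, but we have not determined the best exponent in a given dimension. Finally, the examples have finite smoothness, and our lower bounds do not cover analytic data.
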